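# On the Largest Model Sets in Minimax Dual Control of Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax dual control is studied for systems whose state matrix is $\alpha$ times an unknown orthogonal $n\times n$ matrix and whose input matrix is $\pm I$. The question is how large the model set can be if the gain is to be independent of dimension. For $\alpha>1$, no randomized adaptive controller attains a gain subexponential in $n$ on more than a fraction $e^{-c(\alpha)n^2}$ of the orthogonal group. As first $n$ and then $\alpha$ tend to infinity, the optimal fraction is $\alpha^{-(3/8+o(1))n^2}$. This exponent is attained by a controller that adapts only a sign. Moreover, for every $\alpha>0$ and $n$, the explicit gain and value proposed by Rantzer are correct on a model set of dimension $\lfloor n^2/4\rfloor$ and on no set of higher dimension.

## I. The Problem

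We study the dynamic game of Rantzer [1], with the model set as a variable.

**Problem:** *Let $\alpha,\gamma>0$ and let $\mathcal Q$ be a nonempty Borel set of orthogonal $n\times n$ matrices. Put*

$$J^*(x_0):=\inf_\mu\ \sup_{A\in\alpha\mathcal Q,\ B=\pm I}\ \sup_{w,N}\ \mathbb E\sum_{t=0}^N\left(|x_t|^2-\gamma^2|w_t|^2\right),\tag{1}$$

*where*

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=\mu_t(x_0,\dots,x_t,u_0,\dots,u_{t-1})$$

*and the policy $\mu$ may be randomized. How large can $\mathcal Q$ be if $J^*$ is to be finite?*

The pair $(A,B)$ is chosen without knowledge of the controller's random draws. The disturbance $w_t$ is square integrable and may depend on states and inputs up to time $t$. This information pattern is used in the proofs of [1] and is explicit in [2].

Define

$$\gamma_*:=\alpha+\sqrt{1+\alpha^2},\qquad k_*:=(\gamma_*^2+1)/2 .$$

Call $\mathcal Q$ *exact* if $J^*$ is finite precisely when $\gamma\ge\gamma_*$, and $J^*(x_0)=k_*|x_0|^2$ for all $x_0$ when $\gamma=\gamma_*$. The scalar gain bound $\gamma_*$ is due to Vinnicombe [3]. Theorem 1 of [1] asserts that the whole orthogonal group is exact, so that its $n(n-1)/2$ parameters can be learned at no cost. This fails for $n\ge2$. Our contribution is to determine how much uncertainty is compatible with the formula itself, and how much with a gain independent of dimension.

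The closest earlier lower bound is due to Chen and Hazan [4]. For a Gaussian state matrix, they show that every controller incurs exponential cost, except with probability $e^{-n/100}$. Here the exceptional set is the object of study. We bound its measure on the scale $e^{-cn^2}$ and find the leading term of $c$ for large $\alpha$. For norm-bounded fully actuated systems, a gain $e^{O(n\log n)}$ is achieved in [5]. Further minimax results cover finite model sets [6], single-input systems with known $A$ [2], and the peak of scalar systems [7].

## II. Notation

The orthogonal group is $O(n)$, and $\operatorname{vol}$ is its Haar probability measure. We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm and $a_+$ for $\max\{a,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants. Constants in $O(n)$ and $O(n\log n)$ may depend on $\alpha$, but on nothing else.

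## III. The Solution

Being told that $A\in\alpha\mathcal Q$ conveys $\log(1/\operatorname{vol}\mathcal Q)$ units of information. The least prior information per parameter that permits the gain $\gamma$ is therefore

$$I_n(\alpha,\gamma):=\binom n2^{-1}\inf\left\{\log\frac1{\operatorname{vol}\mathcal Q}\ :\ J^*(x_0)<\infty\text{ for all }x_0\right\}.$$

**Theorem 1 (Prior information).** *Fix $\alpha>1$. Let $\gamma_n\ge3(1+2\alpha)^4$ and $\log\gamma_n=o(n)$. Then*

$$\beta\le\liminf_{n\to\infty}I_n(\alpha,\gamma_n)\le\limsup_{n\to\infty}I_n(\alpha,\gamma_n)\le\tfrac34\log\alpha+C$$

*with*

$$\beta=\frac{(\log\alpha)^2}{2\log\left(\alpha^3/(\alpha-1)\right)}>0.\tag{2}$$

*If $\alpha\ge e$, the same holds with*

$$\beta=\tfrac34\log\alpha-3\log\log\alpha-8.\tag{3}$$

*Remark 1.* A small gain design needs $A/\alpha$ to within about $1/\alpha$, which amounts to $\log\alpha+O(1)$ per parameter. For large $\alpha$, adaptation can thus replace only a quarter of that information, even if the gain is allowed to grow like any power of $n$. The quarter can be saved without estimating $A$ at all.

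**Theorem 2 (Exact sets).** *For every $\alpha>0$ and $n\ge1$, the largest Hausdorff dimension of an exact set is $\lfloor n^2/4\rfloor$. It is attained by the symmetric orthogonal matrices.*

*Remark 2.* In particular, $O(n)$ is not exact for $n\ge3$. A counterexample for $n=2$ is given in Section VIII. The difficulty in [1] is inequality (13), which is left unproved there. It fails when two models fit the data equally well but call for different inputs.

## IV. Compressing the Unexplored Dynamics

For the lower bound, let $B=I$, $w=0$, $|x_0|=1$ and $A=\alpha Q$, where $Q$ is Haar distributed. By conditioning on the controller's random draws, we may take the policy to be deterministic.

Let $f_0,\dots,f_t$ be the Gram–Schmidt basis of $x_0,\dots,x_t$, and put

$$r_t:=f_t^\top x_t,\quad q_t:=Qf_t,\quad E_t:=\operatorname{span}(f_0,\dots,f_t),\quad F_t:=\operatorname{span}(q_0,\dots,q_{t-1}).$$

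The vectors $x_0,\dots,x_t,u_t$ are functions of $q_0,\dots,q_{t-1}$. Write $\mathbb E_t$ for expectation given the latter. By invariance of Haar measure and induction over $t$, the vector $q_t$ is conditionally uniform on the unit sphere of $F_t^\perp$. This conditioning is standard; see [8, Lemma 3], and [4] for the Gaussian case.

Let $P_t:F_t^\perp\to E_t^\perp$ be the orthogonal projection. Its matrix has size $(n-t-1)\times(n-t)$. Since $x_{t+1}-\alpha r_tq_t$ is known at time $t$, there is a known vector $c_t\in E_t^\perp$ such that

$$h_tf_{t+1}=P_tq_t-c_t,\qquad h_t:=|P_tq_t-c_t|,\qquad r_{t+1}=\alpha h_tr_t.\tag{4}$$

We stop at the first time $T\le n-1$ with $P_T=0$. For $t<T$ we have $h_t>0$ almost surely, so the construction is well defined. Three facts will be used.

**(a)** In suitable orthonormal bases, $P_{t+1}$ arises from $P_t$ by deleting the column indexed by $q_t$ and the row indexed by $f_{t+1}$. By interlacing, the number of singular values above any positive level drops by $0$, $1$ or $2$.

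**(b)** At least $n-2t-1$ singular values of $P_t$ equal one, since $P_t$ is the identity on $E_t^\perp\cap F_t^\perp$.

**(c)** Let $R\ge1$ and $n\ge\lambda_0\ge\dots\ge\lambda_T=0$. On the event $\mathcal G:=\{\max_{t\le n}|x_t|\le R\}$, summation by parts gives

$$\sum_{t<T}\lambda_t\log(\alpha h_t)=\sum_{t=1}^T(\lambda_{t-1}-\lambda_t)\log r_t\le n\log R.\tag{5}$$

By (5), a bounded state requires $h_t$ to be about $1/\alpha$ or less on average. This is very unlikely unless $P_t$ has many small singular values. The next section shows that small singular values are themselves unlikely, and quantifies the tradeoff.

## V. The Tradeoff Between Contraction and Loss of Rank

Fix an integer $K\ge1$ and put $\epsilon:=2^{-K}$. Let $g_t$ be the number of singular values of $P_t$ below $\epsilon$.

For $t<T$, abbreviate $P=P_t$, $q=q_t$, $f=f_{t+1}$. Let $\sigma_1,\dots,\sigma_{n-1}$ be the $n-t-1$ singular values of $P$, padded with $t$ ones. For $\tau>0$, define

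$$\xi(\tau):=(1+\tau)\,f^\top(\tau I+PP^\top)^{-1}f,\qquad \zeta(\tau):=\tau\,q^\top(\tau I+P^\top P)^{-1}q.$$

Then $\xi\ge1$ and $\tau/(1+\tau)\le\zeta\le1$. With $\tau_i:=\epsilon^2+\sigma_i^2$, put

$$X_t:=-\frac12\sum_{i=1}^{n-1}\log\xi(\tau_i)\le0,\qquad Z_t:=-\frac12\sum_{i=1}^{n-1}\log\zeta(\tau_i)\ge0.$$

**Proposition 3.** *For all $t\le T$,*

$$\sum_{s<t}(X_s+Z_s)\ge Kg_t^2/8-nK.$$

*Proof.* Consider

$$\begin{bmatrix}I&P/\sqrt\tau\\-P^\top/\sqrt\tau&I\end{bmatrix},$$

whose determinant is $\det(I+PP^\top/\tau)$. Its inverse has diagonal blocks $(I+PP^\top/\tau)^{-1}$ and $(I+P^\top P/\tau)^{-1}$, and the off-diagonal part is skew-symmetric. By (a) and Jacobi's formula for complementary minors, there is a real $\omega$ with

$$\frac{\det(I+P_{t+1}P_{t+1}^\top/\tau)}{\det(I+PP^\top/\tau)}=\frac{\tau}{1+\tau}\,\xi(\tau)\zeta(\tau)+\omega^2.$$

If $\sigma'$ is the padded list at time $t+1$, this gives

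$$\prod_j(\tau+\sigma_j'^2)\ge\xi(\tau)\zeta(\tau)\prod_j(\tau+\sigma_j^2).\tag{6}$$

For $y,z\in[0,1]$, introduce

$$\varphi(y,z):=\frac12\log\frac{\epsilon^2+2}{\epsilon^2+y^2+z^2}\ge0,\qquad V(\sigma,\sigma'):=\sum_{i,j}\varphi(\sigma_i,\sigma_j').$$

Taking $\tau=\tau_i$ in (6) and summing the logarithms over $i$ yields

$$V(\sigma,\sigma')-V(\sigma,\sigma)\le X_t+Z_t.$$

Let $D(y):=\#\{j:\sigma_j'>y\}-\#\{j:\sigma_j>y\}$. By (a) and the padding, $|D|\le1$ on $(0,1)$. Moreover, $\partial_y\partial_z\varphi=2yz/(\epsilon^2+y^2+z^2)^2\ge0$. Hence

$$\begin{aligned}V(\sigma',\sigma')-2V(\sigma,\sigma')+V(\sigma,\sigma)&=\int_0^1\!\!\int_0^1D(y)D(z)\,\partial_y\partial_z\varphi\,dy\,dz\\&\le\varphi(0,0)-2\varphi(0,1)\le2K.\end{aligned}$$

Thus $V_t:=V(\sigma,\sigma)$ satisfies $V_{t+1}-V_t\le2(X_t+Z_t)+2K$. The claim follows by summation, since $V_0=0$ and $V_t\ge g_t^2\varphi(\epsilon,\epsilon)\ge Kg_t^2/4$. □

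**Proposition 4.** *Put*

$$\lambda_t:=(n-1-t-g_t-3K-3)_+,\qquad\nu_t:=(n-2t-4)_+,$$

*and $M:=\left(6e^3(K+2)\right)^{n/2}\epsilon^{-3(K+1)}$. Then, for $t<T$,*

$$\mathbb E_t\left[h_t^{-\lambda_t}e^{X_t}\right]\le M,\qquad\mathbb E_t\left[h_t^{-\nu_t}e^{Z_t}\right]\le M.$$

*Proof.* Sort the unpadded singular values into classes. For $0\le k\le K$, class $k$ contains those in $[2^{-k},2^{1-k})$. Class $K+1$ contains those below $\epsilon$. Let $m_k$ be the size of class $k$, and let $q^k$ be the projection of $q$ on the corresponding right singular vectors. In singular coordinates, (4) reads

$$h_tf(j)=\sigma_jq(j)-c_t(j).$$

If $i,j$ belong to the same class $k\le K$, then $\tau_i+\sigma_j^2\le6\sigma_j^2$. Therefore

$$h_t^2\,\xi(\tau_i)\ge|q^k-\tilde c^k|^2/6,$$

where $\tilde c^k$ has coordinates $c_t(j)/\sigma_j$. Choose integers $0\le p_k\le(m_k-3)_+$ with $\sum_{k\le K}p_k=\lambda_t$. Use the last inequality for $p_k$ indices of class $k$, and $\xi\ge1$ for all other indices. This gives

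$$h_t^{-\lambda_t}e^{X_t}\le6^{n/2}\prod_{k=0}^K|q^k-\tilde c^k|^{-p_k}.$$

Next, if $i,j$ belong to the same class $k\ge1$, then $\sigma_j^2\le4\tau_i$, so $\zeta(\tau_i)\ge|q^k|^2/5$. Use this for $(m_k-3)_+$ indices of the class, and $\zeta(\tau_i)\ge\epsilon^2/2$ for the at most three others. When $\sigma_i=1$, use $\zeta(\tau_i)\ge1/2$. Since $h_t\ge|q^0-\tilde c^0|$, we obtain

$$h_t^{-\nu_t}e^{Z_t}\le5^{n/2}\epsilon^{-3(K+1)}\,|q^0-\tilde c^0|^{-\nu_t}\prod_{k=1}^{K+1}|q^k|^{-(m_k-3)_+}.$$

By (b), $\nu_t\le(m_0-3)_+$. Both claims now follow from Proposition 8 in the Appendix. □

## VI. Lower Bound on the Prior Information

**Theorem 5 (Lower bound).** *In the setting of Section IV, let $\alpha>1$ and $R\ge1$. For every randomized policy, the probability $p:=\mathbb P(\max_{t\le n}|x_t|\le R)$ satisfies*

$$\log p\le-\beta n^2/2+n\log R+O(n\log n).$$

*Here $\beta$ can be taken from (2), or from (3) if $\alpha\ge e$.*

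*Proof.* Put $a:=\log\alpha$ and assume $p>0$.

*The bound (3).* Take $K=\lceil a^3\rceil$. By Proposition 4, each of the products

$$\prod_{t<T}h_t^{-\lambda_t}e^{X_t},\qquad\prod_{t<T}h_t^{-\nu_t}e^{Z_t}$$

has expectation at most $M^n$. By Markov's inequality, there is an outcome in $\mathcal G$ for which both are at most $3M^n/p$. Fix such an outcome and put

$$X:=\sum_{t<T}X_t,\quad Z:=\sum_{t<T}Z_t,\quad G:=\max_{t\le T}g_t,\quad\Theta:=\log(3M^n/p)+n\log R.$$

The sequences $\lambda_t$ and $\nu_t$ are nonincreasing and vanish at $T$, by (a) and (b). For $t\ge T$ we have $n-1-t\le g_T\le G$. Consequently

$$\sum_{t<T}\lambda_t\ge\sum_{t=0}^{n-2}(n-1-t-G-3K-3),\qquad\sum_{t<T}\nu_t\ge n^2/4-2n.$$

Hence (5) gives

$$\Theta\ge a(n^2/2-nG)+X-O(n),\tag{7}$$

$$\Theta\ge an^2/4+Z-O(n).\tag{8}$$

Proposition 3 at time $T$ gives $X+Z\ge-nK$. At a time with $g_t=G$, it gives $Z\ge KG^2/8-nK$, because $X_s\le0\le Z_s$.

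**Case 1: $G\le n/a$.** The average of (7) and (8) gives $\Theta\ge3an^2/8-n^2/2-O(n)$.

**Case 2: $G>n/a$.** Then $Z\ge an^2/8-O(n)$, and (8) gives $\Theta\ge3an^2/8-O(n)$.

Finally, $K+2\le4a^3$ implies $n\log M\le(\frac32\log a+3.1)n^2+O(n)$. In both cases, therefore,

$$\log(1/p)\ge\left(\tfrac38a-\tfrac32\log a-4\right)n^2-n\log R-O(n).$$

*The bound (2).* Put $\ell:=\log(\alpha^3/(\alpha-1))>2a$. Let $t<\lfloor an/\ell\rfloor$ and $k:=n-2t-2\ge1$. Project $q_t$ on a $k$-dimensional subspace of $E_t^\perp\cap F_t^\perp$. The projection $z$ has conditional density proportional to $(1-|z|^2)^{t/2}$ on the unit ball.

Integration over $|z|^2\le1/\alpha$ shows that the maximal density, multiplied by the volume of the unit ball, is at most $H:=\alpha^{k/2}(1-1/\alpha)^{-t/2}$. So $h_t\le\rho$ has conditional probability at most $H\rho^k$, and

$$\mathbb E_t(\alpha h_t)^{1-k}\le\alpha^{1-k}\left(1+(k-1)H\right)\le n\alpha^2e^{-(na-t\ell)/2}.$$

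The product of $(\alpha h_t)^{-(n-2t-3)}$ over these $t$ thus has expectation at most $\exp(-a^2n^2/(4\ell)+O(n\log n))$. By (5), it is at least $R^{-n}$ on $\mathcal G$. Markov's inequality completes the proof. □

*Proof of the lower bounds in Theorem 1.* Suppose that a policy has worst-case cost $J<\infty$ on $\mathcal Q$ from $x_0=0$. Taking $w=0$ shows that $\mathbb E|u_0|^2\le J$.

Now let $B=I$ and $w_0=\rho v-u_0$ for a fixed unit vector $v$, with no later disturbances. Shift time by one step and divide all signals by $\rho$. This gives a policy for the undisturbed system started at $v$. For large $\rho$ and every $Q\in\mathcal Q$, it satisfies

$$\mathbb E\sum_{t\le n}|x_t|^2\le\frac{J+\gamma_n^2(\rho+\sqrt J)^2}{\rho^2}\le2\gamma_n^2.$$

For each such $Q$, the state stays within $R=2\gamma_n$ with probability at least $1/2$. Hence $\operatorname{vol}\mathcal Q\le2p$, and Theorem 5 applies with $n\log R=o(n^2)$. □

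## VII. Upper Bound on the Prior Information

For $n\ge4$, write $n=2m+r$ with $m$ even and $0\le r\le3$. Define

$$Q_0:=\begin{bmatrix}0&I_m&0\\I_m&0&0\\0&0&I_r\end{bmatrix},\qquad\mathcal Q_\circ:=\left\{Q\in O(n):\|(\alpha Q-\alpha Q_0)^j\|\le2\alpha\,2^{-j}\text{ for all }j\ge1\right\}.$$

The following result completes the proof of Theorem 1.

**Theorem 6 (Upper bound).** *Let $\alpha>1$. On $\mathcal Q_\circ$, a deterministic policy has cost at most $\gamma^2|x_0|^2$ for $\gamma=3(1+2\alpha)^4$. Moreover,*

$$\operatorname{vol}\mathcal Q_\circ\ge c^{n^2}\alpha^{-3n^2/8-Cn}.$$

*Proof.* *The policy.* We use switching driven by the state energy, in the tradition of [9], [10]. Put $\kappa:=1+2\alpha$ and $\Sigma_t:=\sum_{s\le t}|x_s|^2$. Apply $u_t=-\hat b\,\alpha Q_0x_t$, starting with $\hat b=1$. An epoch that starts at $\tau$ ends at the first $t$ with $\Sigma_t>2\kappa^2\Sigma_\tau$. At that time $\hat b$ changes sign and a new epoch starts.

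Fix a horizon $N$ and put $\Omega:=|x_0|^2+\sum_{t<N}|w_t|^2$. If $B=\hat bI$, the norms of the powers of the closed loop matrix sum to at most $\kappa$. Young's inequality then gives

$$\Sigma_t\le\kappa^2(\Sigma_\tau+\Omega)\tag{9}$$

up to and including the end of the epoch. If such an epoch ends, then $\Sigma_\tau<\Omega$ and $\Sigma_t\le2\kappa^2\Omega$.

Every epoch with the wrong sign therefore starts with $\Sigma_\tau\le2\kappa^2\Omega$. Up to and including its end,

$$\Sigma_t\le(1+8\alpha^2)\Sigma_{t-1}+2\Omega\le(2\kappa^2-1)\,4\kappa^4\Omega+2\Omega\le8\kappa^6\Omega.$$

Another use of (9) shows that $\Sigma_N\le9\kappa^8\Omega$ in all cases, which is the cost bound.

*The volume.* The idea is that $Q-Q_0$ may be large as long as its square is small. With blocks of sizes $m$ and $n-m$, let

$$S:=\begin{bmatrix}I&0\\V&I/\alpha\end{bmatrix},\qquad V:=\begin{bmatrix}W\\0\end{bmatrix}+U/\alpha,\qquad Y:=\begin{bmatrix}Y_1&0\\0&Y_2\end{bmatrix}.$$

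Here $W,Y_1,Y_2$ are skew-symmetric, and the top $m\times m$ block of $U$ is symmetric. Fix a skew-symmetric orthogonal $m\times m$ matrix $Y_0$, and let the parameters range over

$$\|W\|\le1,\quad\|U\|\le1,\quad\|Y_1-Y_0/36\|\le1/72,\quad\|Y_2\|\le1/24.\tag{10}$$

Write $S=S_0+S_1/\alpha$. Then $\|S_0\|,\|S_1\|\le\sqrt2$, and $S_0^\top Q_0S_0=0$ because $W+W^\top=0$. Hence

$$\|S\|^2\le8,\qquad\|S^\top Q_0S\|\le6/\alpha.$$

The matrix $L:=SYS^\top$ is skew-symmetric with $\|L\|\le1/3$. The power series gives $e^L=I+S\tilde YS^\top$, where $\|\tilde Y\|\le(e^{1/3}-1)/8<1/12$. For $Q:=Q_0e^L$ it follows that

$$\|(Q-Q_0)^j\|=\left\|Q_0S\tilde Y(S^\top Q_0S\tilde Y)^{j-1}S^\top\right\|\le(2\alpha)^{1-j},$$

so $Q\in\mathcal Q_\circ$.

There are $d:=\binom n2$ parameters. A matrix of size at most $n\times n$, whose free entries are independent and uniform on $[-1,1]$, has norm at most $C\sqrt n$ with probability at least $1/2$. This is [11, Theorem 4.4.5], applied to the triangular parts when there is a symmetry. Hence the domain (10) has Lebesgue measure at least $c^{n^2}n^{-d/2}$.

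The blocks of $L$ are

$$L_{11}=Y_1,\qquad L_{21}=VY_1,\qquad L_{22}=VY_1V^\top+Y_2/\alpha^2.$$

All singular values of $Y_1$ are at least $1/72$, so the map $(Y_1,W,U,Y_2)\mapsto L$ is injective. Its Jacobian matrix is block triangular, with determinant of modulus at least

$$|\det Y_1|^{n-m}\,\alpha^{-m(m+1)/2-rm}\,\alpha^{-(n-m)(n-m-1)}\ge c^{n^2}\alpha^{-3n^2/8-Cn}.$$

The matrices $L$ thus fill a set of measure at least $c^{n^2}n^{-d/2}\alpha^{-3n^2/8-Cn}$.

It remains to pass to the group. The singular values of the differential of the exponential map at $L$ have the form $|\sin\theta|/|\theta|$ with $|\theta|\le\|L\|$. On $\{\|L\|\le1/3\}$ the map is injective, with Jacobian at least $2^{-d}$. On the other hand, it maps a Euclidean ball of radius $\pi\sqrt n$ onto $SO(n)$ with Jacobian at most one. So the total volume of $O(n)$ is at most $C^{n^2}n^{-d/2}$. Division gives the claim. □

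## VIII. Where the Explicit Solution Holds

**Proposition 7.** *For every nonempty $\mathcal Q$, the value is infinite when $\gamma<\gamma_*$. Let $\gamma=\gamma_*$ and $Q_1,Q_2\in\mathcal Q$, and put $\bar Q:=(Q_1+Q_2)/2$, $\Delta:=(Q_1-Q_2)/2$. Then*

$$J^*(x)\ge k_*|x|^2+\alpha^2\left(\alpha^2|\Delta\bar Qx|^2-\gamma_*^2|\Delta x|^2\right).\tag{11}$$

*Proof.* We first recall, in terms of strategies, the lower bound argument of [1, Theorem 5] for a single $A$. By monotonicity we may assume $\gamma>1$. We may also assume that the inputs are square integrable, since the cost is otherwise infinite. Put

$$s:=\frac{\gamma^2}{\gamma^2-1},\qquad k_1:=1,\qquad k_{j+1}:=1+\frac{\alpha^2\gamma^2}{\gamma^2-k_j}\quad\text{while }k_j<\gamma^2.$$

Let the sign of $B$ be uniformly random. We claim that the adversary can secure the expected cost $k_j|x|^2$ from any initial state $x$. This is clear for $j=1$. For the induction step, the adversary observes $u_0=u$ and takes the better of two moves.

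The first move puts $x_1=v:=\gamma^2Ax/(\gamma^2-k_j)$, which conceals $B$. Beyond $|x|^2$, it secures

$$H_1=k_j|v|^2-\gamma^2|v-Ax|^2-\gamma^2|u|^2=\frac{\gamma^2k_j}{\gamma^2-k_j}\alpha^2|x|^2-\gamma^2|u|^2.$$

The second puts $x_1=s(Ax+Bu)$ and uses no later disturbances. It secures $H_2=s(\alpha^2|x|^2+|u|^2)$. The claim follows from

$$\max\{H_1,H_2\}\ge\gamma^{-2}H_1+s^{-1}H_2=(k_{j+1}-1)|x|^2.\tag{12}$$

For $\gamma=\gamma_*$, the sequence $k_j$ increases to $k_*$. For $\gamma<\gamma_*$, the recursion has no fixed point, so some $k_j\ge\gamma^2$. The first move with $v=\rho Ax$, $\rho\to\infty$, then gives unbounded cost. If $x=0$, it is preceded by a concealing move to a nonzero state.

Now let $\gamma=\gamma_*$ and draw $A$ uniformly from $\{\alpha Q_1,\alpha Q_2\}$, independently of $B$. Keep the first move. Replace the second by $x_1=s(\alpha\bar Qx+Bu)$, which conceals $A$. Using $|\bar Qx|^2=|x|^2-|\Delta x|^2$ and $s+\gamma^2=s\gamma^2$, we find

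$$\mathbb E\left(|x_1|^2-\gamma^2|w_0|^2\right)=H_2-s\gamma^2\alpha^2|\Delta x|^2.$$

Since $A$ is concealed,

$$\mathbb E|x_2|^2\ge\alpha^2\,\mathbb E|\Delta x_1|^2\ge s^2\alpha^4|\Delta\bar Qx|^2.$$

Insert the sum in place of $H_2$ in (12), use $s\ge1$ and let $j\to\infty$. □

For $n=2$, take

$$Q_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Q_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad x=\begin{bmatrix}1\\0\end{bmatrix}.$$

Then (11) gives $J^*(x)\ge k_*+\alpha^4$, so $O(2)$ is not exact.

*Proof of Theorem 2.* *Attainment.* We use periodic feedback, a classical tool for simultaneous stabilization [12]. Let $u_t=\pm(-1)^t\alpha x_t$, where the sign is drawn once and uniformly.

A symmetric $Q$ decouples the system into scalar equations whose closed loop coefficients alternate between $0$ and $\pm2\alpha$. In each of them, the map from $(x_0,w_0,w_1,\dots)$ to the states is block diagonal, with blocks

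$$\begin{bmatrix}1&0\\\pm2\alpha&1\end{bmatrix}$$

of norm $\gamma_*$. With probability $1/2$, these are preceded by a scalar block $1$. The expected cost at $\gamma_*$ is therefore at most $(\gamma_*^2+1)|x_0|^2/2$. Proposition 7 with $Q_1=Q_2$ now shows exactness. The symmetric orthogonal matrices form a union of Grassmannians, the largest of dimension $\lfloor n^2/4\rfloor$.

*Maximality.* Let $\mathcal Q$ be exact. By (11),

$$\alpha|\Delta\bar Qx|\le\gamma_*|\Delta x|\qquad\text{for all }x\text{ and all }Q_1,Q_2\in\mathcal Q.\tag{13}$$

After splitting $\mathcal Q$ into finitely many parts, we may assume that the multiplicities of the eigenvalues $1$ and $-1$ are constant.

Fix $Q\in\mathcal Q$. Take its rotation planes, and pair eigenvectors for $1$ and $-1$ as long as possible. This gives an orthogonal decomposition

$$\mathbb R^n=\mathcal V_0\oplus\mathcal V_1\oplus\dots\oplus\mathcal V_m,$$

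where $\mathcal V_j=\operatorname{span}(v_j,Qv_j)$ is a plane for $j\ge1$, and $Q=\eta I$ on $\mathcal V_0$ with $\eta=\pm1$.

For a matrix $D$, let $\Pi(D)$ list, for $j=1,\dots,m$, the component of $Q^\top Dv_j$ orthogonal to $\mathcal V_1+\dots+\mathcal V_{j-1}+\mathbb Rv_j$. The linear map $\Pi$ takes values in a space of dimension

$$\sum_{j=1}^m(n-2j+1)=m(n-m)\le\lfloor n^2/4\rfloor.$$

It suffices to show that $\Pi$ has a Lipschitz inverse on a neighborhood of $Q$ in $\mathcal Q$, since countably many such neighborhoods cover $\mathcal Q$.

Suppose it has not. Then there are pairs $Q_1\ne Q_2$ in $\mathcal Q$ tending to $Q$ such that $\Delta/\|\Delta\|\to QL$, where $\|L\|=1$ and $\Pi(QL)=0$. Since $\bar Q^\top\Delta$ is skew-symmetric, so is $L$. By (13), $Lx=0$ implies $LQx=0$.

Assume that $L$ vanishes on $\mathcal V_1,\dots,\mathcal V_{j-1}$. By skew-symmetry, $Lv_j$ is orthogonal to these planes and to $v_j$. Then $\Pi(QL)=0$ gives $Lv_j=0$, and hence $L\mathcal V_j=0$. By induction, $L$ vanishes on $\mathcal V_0^\perp$ and has its range in $\mathcal V_0$.

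Finally, let $y,z\in\mathcal V_0$. As the multiplicities are constant, they are limits of vectors $y'\in\ker(Q_1-\eta I)$ and $z'\in\ker(Q_2-\eta I)$. These satisfy $y'^\top\Delta z'=0$, so $y^\top Lz=0$. Thus $L=0$, a contradiction. □

## IX. Example

The exact set in Theorem 2 needs no learning. We close with an exact set on which the optimal law below identifies an unknown frequency. Let $\mathcal Q=SO(2)$, so that in complex notation

$$x_{t+1}=\alpha e^{i\theta}x_t+bu_t+w_t,\qquad b=\pm1.$$

Apply $u_t=-\alpha\phi_tx_t$, with $\phi_0=\pm1$ drawn uniformly. Let $\phi_{t+1}$ be the mirror image of $\phi_t$ in the line through the origin orthogonal to $x_{t+1}/x_t$. If either state is zero, keep $\phi_t$.

Put $z_t:=x_{t+1}-w_t=\alpha b(be^{i\theta}-\phi_t)x_t$. Reflection in the line orthogonal to $z_t/x_t$ maps $\phi_t$ to the true value $be^{i\theta}$. Hence $|be^{i\theta}-\phi_{t+1}|=2|\sin\psi|$, where $\psi$ is the angle between $x_{t+1}$ and $z_t$. With $s=\gamma_*^2/(\gamma_*^2-1)$, this gives

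$$|z_{t+1}|\le2\alpha|x_{t+1}-sz_t|,$$

which also holds when $z_t=0$ or $x_{t+1}=0$. Since $4\alpha^2s=\gamma_*^2-1$,

$$s|z_{t+1}|^2\le(\gamma_*^2-1)|x_{t+1}-sz_t|^2=s|z_t|^2+\gamma_*^2|w_t|^2-|x_{t+1}|^2.$$

Summation bounds the cost by $|x_0|^2+s\,\mathbb E|z_0|^2=k_*|x_0|^2$. By Proposition 7, $SO(2)$ is exact and the reflection law is minimax optimal at $\gamma_*$.

## X. Conclusions

The explicit solution of [1] extends to about half of the parameters of an orthogonal matrix and no further. If only a subexponential gain is required, the necessary prior information in high dimension is $\frac34\log\alpha$ per parameter, to leading order for large $\alpha$. To this order, no dual controller improves on a fixed feedback matrix with a switched sign.

The bounds in Theorem 1 differ by $3\log\log\alpha+C$, and the precise rate for fixed $\alpha$ remains open. Theorem 2 concerns the gain and the value together. We have not determined the largest dimension on which the gain alone equals $\gamma_*$.

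## XI. Appendix: Negative Moments on the Sphere

**Proposition 8.** *Let $q$ be uniform on the unit sphere of $\mathbb R^d$, $d\le n$. Let $q^1,\dots,q^L$ be its projections on mutually orthogonal subspaces of dimensions $m_1,\dots,m_L$. For fixed vectors $c^j$ in these subspaces and integers $0\le p_j\le(m_j-3)_+$,*

$$\mathbb E\prod_j|q^j-c^j|^{-p_j}\le(e^3L)^{n/2}.$$

*Proof.* Discard the indices with $p_j=0$. For the others, let $z_j$ be the projection of $q^j-c^j$ on a subspace of dimension $p_j+1$. This can only increase the product, and the dimensions now add up to at most $d-2$.

The projection of $q$ on a subspace of dimension $k\le d-2$ has density

$$\frac{\Gamma(d/2)}{\pi^{k/2}\Gamma((d-k)/2)}(1-|z|^2)^{(d-k-2)/2}\le\left(\frac n{2\pi}\right)^{k/2}$$

on the unit ball. Let $\mathcal S$ be a set of indices and $k:=\sum_{j\in\mathcal S}(p_j+1)$. The event $\{|z_j|\le\rho_j,\ j\in\mathcal S\}$ lies in the ellipsoid $\sum_{j\in\mathcal S}|z_j|^2/\rho_j^2\le L$. Its probability is therefore at most

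$$\frac{(nL/2)^{k/2}}{\Gamma(k/2+1)}\prod_{j\in\mathcal S}\rho_j^{p_j+1}\le(eL)^{n/2}\prod_{j\in\mathcal S}\rho_j^{p_j+1},$$

where we used $x^y\le e^x\,\Gamma(y+1)$ for $x,y\ge0$. Now insert

$$|z_j|^{-p_j}\le1+\int_0^1p_j\rho^{-p_j-1}\,\mathbf 1\{|z_j|\le\rho\}\,d\rho$$

and expand the product. The expectation is at most $(eL)^{n/2}\prod_j(1+p_j)\le(e^3L)^{n/2}$. □
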